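# Buyout Pricing with Forward-Looking Renters

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A rent-to-own firm offers its renter a buyout price in every period. The existing theory assumes myopic renters, recommends a concave price path, and regards the problem with forward-looking renters as almost certainly intractable. We study that problem when the firm commits to its path. **Methodology/results:** For independent valuations with bounded densities, any return probability and any renter discount factor, we give a polynomial-time additive approximation scheme. We then determine the curvature of every optimal path when renters are patient, valuations are identically distributed, items are not returned, and the profit rate is nonnegative and below the rental fee. Where buyouts occur and the price cap is slack, the path is strictly *convex* for uniform and normal valuations, *linear* for logistic valuations and strictly *concave* for exponential valuations. For patient renters with logit shocks, voluntary returns and arbitrarily distributed private types, every path is weakly dominated by a straight line truncated at the price bounds. **Managerial implications:** Uniform valuations without returns are the setting in which concavity was originally derived. Foresight and commitment together reverse that conclusion. In the logit model, crediting a fixed share of each rental payment toward the purchase is exactly optimal, up to the price bounds.

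*Key words:* rent-to-own, strategic customers, commitment, price path, dynamic discrete choice

---

## 1. Introduction

A rent-to-own (RTO) agreement lets a renter return an item, keep paying until he owns it, or buy it early. Paying one more rental fee usually lowers the buyout price, and we call this reduction the *credit*. Large RTO firms credit the whole fee at first and a fixed share of it later. Their prices therefore fall quickly and then slowly.

Armaghan, Çakanyıldırım, Frazelle and Rajamani (henceforth AÇFR) formulated the problem of choosing these prices and recommended the opposite shape. Their renter buys as soon as his valuation exceeds the current price. They judge the game with renters who anticipate later offers to be "almost certainly intractable."

There is evidence for myopia under today's opaque contracts (Armaghan et al. 2023). Still, a path with deep late reductions rewards any renter who learns to wait for them. Three questions follow: (i) can the problem with forward-looking renters be solved? (ii) does concavity survive? (iii) is a fixed credit ever exactly right? We answer them in discrete time and with the price bounds of AÇFR in force.

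**Related Literature:** AÇFR is the closest work. It gives an algorithm for myopic renters and derives a concave path in a continuous-time case with uniform valuations and no returns. Guajardo et al. study payment flexibility in RTO contracts. Chawla et al. (2014) compare simple selling and pay-per-use schemes when values evolve with use.

Commitment pricing with strategic buyers goes back to Stokey (1979). Besbes and Lobel (2015) and Araman and Fayad (2020) compute cyclic policies, and Garrett (2016) shows that changing values produce fluctuating prices. Deb (2014) derives introductory pricing. An earlier version of his paper allows repeated Poisson shocks and obtains increasing prices. Kruse and Strack (2015) show that posted prices implement threshold stopping rules. Our seller also earns rent and ties up inventory while the buyer waits, and our subject is the curvature of the path.

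We borrow several tools. These are the linearization of a ratio (Dinkelbach 1967), promised utility as a state (Spear and Srivastava 1987), state trimming (Woeginger 2000) and the log-odds rate (Zimmer et al. 1998). In §5 we use the fact that undiscounted dynamic logit choice (Rust 1987) is static logit choice over paths (Fosgerau et al. 2013). We combine it with the equal-markup and concavity properties of logit pricing (Anderson and de Palma 1992, Li and Huh 2011) and with entropy projection (Csiszár 1975).

**Approach and Contributions:** Later prices affect the renter's earlier decisions through one number, his continuation utility. This gives an approximation scheme (Proposition 1). Changing two adjacent prices while holding that number fixed gives an exact law of motion for optimal prices (Proposition 2).

Our first main result, Theorem 1, concerns patient renters with identically distributed valuations and no returns, and a slot whose opportunity cost is nonnegative and below the rental fee. Under a regularity condition, curvature away from the price cap is decided by whether $F(1-F)/f$ falls, is constant or rises. We settle the uniform, normal, logistic and exponential distributions for all parameter values. In the uniform case the path is convex, and removing either foresight or commitment makes it concave again.

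Our second main result, Theorem 2, allows private types and voluntary returns when renters are patient and shocks are logit. Any path can be replaced by a constant-credit path that leaves every type's utility and expected rental duration unchanged and earns at least as much from every type. A converse shows that logistic shocks are special in this respect. We also bound the loss from constant credits in the exact multi-slot system with Poisson demand.

We present the model in §2 and solve the pricing problem in §3. The two main results are in §4 and §5. §6 treats multiple slots, and §7 concludes. All proofs are in the Appendix.

## 2. Model of RTO Agreements with Forward-Looking Renters

We adopt the agreement of AÇFR, with term $T\ge3$, rental fee $s>0$ and replacement cost $c\ge0$. An idle inventory slot starts an agreement with probability $\alpha\in(0,1]$ per period. It then collects $s$ and enters state $T-1$. States count down as the agreement proceeds.

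In each state the renter sustains the agreement with probability $\rho\in(0,1]$ and otherwise returns the item. If he sustains it in state $k\ge2$, he observes his valuation $V_k$. He then either buys at $p_k$ or pays $s$ and moves to state $k-1$. If he sustains it in state 1, he pays $s$ and owns the item. Every sale costs the firm $c$. A path $\boldsymbol p$ is *feasible* if $s\le p_k\le ks$ for all $k$, and we call $ks$ the *cap*.

Valuations are independent. $V_k$ has finite mean $\nu_k$ and distribution function $F_k=1-\bar F_k$. Its support is an interval, on whose interior its density $f_k$ is positive and continuously differentiable. Define

$$C_k(x)=\mathbb E(V_k-x)^+,\qquad h_k=\bar F_k/f_k,\qquad \kappa_k=F_k\bar F_k/f_k .$$

The function $\kappa_k$ is the reciprocal of the log-odds rate. It is constant exactly for logistic distributions.

As in AÇFR, the benefit of renting net of the fee is zero. The new feature is that the firm commits to $\boldsymbol p$, and the renter knows it and discounts the future by $\beta\in[0,1]$. The myopic model is $\beta=0$, and we call the renter *patient* if $\beta=1$.

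Let $U_k$ be his expected utility on entering state $k$, so that $U_1=\rho(\nu_1-s)$. He buys in state $k\ge2$ when $V_k$ is at least the *threshold* $x_k$, where

$$x_k=p_k+\beta U_{k-1},\qquad U_k=\rho\,\mathbb E\max\{V_k-p_k,\beta U_{k-1}\}=\rho\,[\beta U_{k-1}+C_k(x_k)].\tag{1}$$

We write $q_k=\bar F_k(x_k)$ for the buyout probability and $d_k=p_k-p_{k-1}$ for the credit. A stretch of the path is strictly convex if its credits strictly decrease over time, that is, $d_{k-1}<d_k$. It is strictly concave if they strictly increase.

## 3. The Strategic Buyout Pricing Problem

Let $R(\boldsymbol p)$ be the expected profit per agreement. Let $\delta(\boldsymbol p)$ be the expected duration, meaning the expected number of non-idle states visited. By the renewal reward theorem, the best profit rate is

$$g^*=\max_{\boldsymbol p\text{ feasible}}\ \frac{R(\boldsymbol p)}{\delta(\boldsymbol p)+1/\alpha}.\tag{2}$$

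A feasible path is *$g$-optimal* if it maximizes $R-g\delta$. Here $g$ is a charge per period for occupying the slot. Every solution of (2) is $g^*$-optimal, because $R-g^*\delta\le g^*/\alpha$ with equality at a solution.

Fix $g$ and let $a=s-g$. Then $R-g\delta=a+J_{T-1}$, where $J_1=\rho(s-c)$ and

$$J_k=\rho\,[\,q_k(p_k-c)+(1-q_k)(a+J_{k-1})\,].\tag{3}$$

The pair $(U_k,J_k)$ depends only on the *tail* $(p_k,\dots,p_2)$. Two tails with the same $U_k$ induce the same earlier behavior, so the firm needs only the one with the larger $J_k$. This gives a dynamic program with a one-dimensional state.

**Proposition 1 (Approximation Scheme).** *Suppose that all densities are at most $L$ and that $F_k$ and $C_k$ can be evaluated in unit time. Let $H=c+Ts$. For any $\rho$, $\beta$ and $\varepsilon>0$, a feasible path with profit rate at least $g^*-2\varepsilon$ can be found with a number of arithmetic operations polynomial in $T$, $LH$ and $H/\varepsilon$.*

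We turn to structure. The firm's opportunity cost of selling in state $k$ is $m_k=c+a+J_{k-1}$. When $0<q_k<1$, define the *markup multiple*

$$M_k=\frac{p_k-m_k}{h_k(x_k)}.$$

An ordinary monopoly markup has $M_k=1$. By (3), $J_{k-1}=\rho[p_{k-1}-c-M_{k-1}\kappa_{k-1}(x_{k-1})]$. Hence, whenever both multiples are defined,

$$p_k-c=a+\rho(p_{k-1}-c)+M_kh_k(x_k)-\rho M_{k-1}\kappa_{k-1}(x_{k-1}).\tag{4}$$

A state $k\ge2$ is *active* if it is reached with positive probability, $0<q_k<1$ and $s<p_k<ks$.

**Proposition 2 (Law of Motion).** *If $k$ and $k-1$ are active under a $g$-optimal path, then*

$$M_{k-1}=1-\beta+\beta M_k/F_k(x_k).\tag{5}$$

*If also $\rho=\beta=1$, then*

$$d_k=a+M_{k-1}\,[\kappa_k(x_k)-\kappa_{k-1}(x_{k-1})].\tag{6}$$

With a patient renter the markup multiple grows over time. An attractive late offer reaches only the renters who remain, but it discourages purchases in every earlier state.

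## 4. Shape of the Optimal Price Path

Unless stated otherwise, this section assumes

$$\rho=\beta=1,\qquad F_k=F\text{ for all }k,\qquad 0\le g<s.\tag{7}$$

For problem (2), the last condition says that a slot earns a nonnegative profit of less than one rental fee per period. We drop the subscripts on $\nu,C,h$ and $\kappa$.

**Lemma 1.** *Under (7), every $g$-optimal path has the following properties.*

*(i) Every state is reached with positive probability, and $q_k<1$ for $k\ge2$.*

*(ii) If $q_k>0$ and $p_k<ks$, then $k$ is active, $M_k\ge1$ and $x_k\ge\nu+a+h(x_k)$.*

*(iii) If $k\ge3$ and $q_k>0$, then $x_{k-1}\le x_k$. The inequality is strict if both states are active.*

Let $X$ be the part of the interior of the support that lies at or above $\inf\{x:x\ge\nu+h(x)\}$. It contains every active threshold. Our regularity condition is

$$|\kappa'(u)|\ \ge\ F(u)F(v)\,|\kappa'(v)|\qquad\text{for all }u\le v\text{ in }X.\tag{8}$$

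It holds, for example, when $|\kappa'|$ is nonincreasing on $X$.

**Theorem 1 (Convex, Linear or Concave).** *Assume (7) and let $\boldsymbol p$ be $g$-optimal.*

*(i) Suppose that $F$ is uniform or normal, or that $\kappa'<0$ on $X$ and (8) holds. The states $T-1,\dots,2$ form three consecutive, possibly empty phases: states without buyouts, active states, and states priced at the cap. Within the active phase every credit is below $s-g$, and the path is strictly convex.*

*(ii) If $F$ is logistic, a possibly empty active phase is followed by a possibly empty phase at the cap. Within the active phase every credit equals $s-g$.*

*(iii) Suppose that $F$ is exponential, or that $\kappa'>0$ on $X$ and (8) holds. Along any run of active states every credit exceeds $s-g$, and the path is strictly concave.*

Part (i) makes no convexity claim across the junction with the cap, and it allows prices to rise late in the active phase. The theorem also covers a private persistent taste $\theta$ added to every $V_k$. Such a taste shifts $U_k$ and $x_k$ by $\theta$ and changes no decision.

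The reversal in the uniform case needs both foresight and commitment. A firm *without commitment* chooses each $p_k$ to maximize $J_k$ given the later prices, which the renter correctly anticipates.

**Proposition 3 (Myopia or No Commitment).** *Let $\rho=1$ and $0\le g<s$, and let valuations be identically and uniformly distributed. Consider either a $g$-optimal path with $\beta=0$ or a path chosen without commitment with $\beta=1$. Along any run of active states, the path is strictly decreasing and strictly concave.*

As an illustration, take $T=5$, $s=1$, $g=0.9$ and valuations uniform on $[1,2]$. Solving (1), (3) and (5) numerically with $M_4=1$ gives Table 1.

**Table 1** Prices and credits with uniform valuations.

| Renter | $p_4$ | $p_3$ | $p_2$ | Credits |
|---|---|---|---|---|
| Myopic | 1.796 | 1.701 | 1.550 | 0.095, then 0.151 |
| Patient | 1.416 | 1.365 | 1.319 | 0.050, then 0.047 |

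*Remark 1.* Involuntary returns can restore concavity. For logistic valuations with scale $\sigma$ and general $\rho$ and $\beta$, (4) and (5) give

$$d_k=a+(1-\rho)(c+\sigma-p_{k-1})+\sigma(1-\beta\rho)\,[M_k/F_k(x_k)-1].$$

Let $\beta=1$ and $\rho<1$. On a run of active states that starts at $T-1$, we have $M_{T-1}=1$ and the bracket grows over time. If prices fall along that run, it is therefore strictly concave. Returns that the renter chooses behave differently, as we show next.

## 5. Constant Credits with Private Types and Voluntary Returns

We now let a patient renter decide when to return the item, and we drop involuntary returns. In each state he may return it, pay the fee or, if $k\ge2$, buy it. Each action carries an independent mean-zero Gumbel shock of scale $\sigma$, which he observes only on reaching that state. Apart from these shocks, his total utility from the agreement is

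- $\theta+\nu_k-p_k$ if he buys in state $k\ge2$;
- $r_k\in[-\infty,\infty)$ if he returns the item in state $k\ge1$;
- $r_0\in\mathbb R$ if he completes the term.

His *type* $(\theta,r_0,\dots,r_{T-1})$ is private, known to him from the outset, and drawn from an arbitrary distribution. Renters may thus differ in their taste for ownership and in how much and how long they need the item. The numbers $\nu_k$ and $\sigma$ are common to all. We call this the *logit model*.

A *constant-credit path* with credit $b\in\mathbb R$ has the form

$$p_k=\min\{ks,\ \max\{s,\ A+bk\}\}\qquad\text{for some }A\in\mathbb R.$$

Let $\pi_k(\boldsymbol p)$ be the probability that a buyout occurs in state $k$, given that one occurs. It turns out to be the same for all types.

**Theorem 2 (Dominance of Constant Credits).** *Consider the logit model.*

*(i) For every feasible $\boldsymbol p$ there is a constant-credit path $\boldsymbol p^\circ$, independent of the type distribution, with the following properties. Every type has the same expected utility, expected duration, probability of completing the term, and probability of returning in each state under both paths. The firm's expected profit from each type is higher under $\boldsymbol p^\circ$ by at least*

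$$\sigma\,\mathrm P(\text{that type buys out})\sum_k\pi_k(\boldsymbol p)\ln\frac{\pi_k(\boldsymbol p)}{\pi_k(\boldsymbol p^\circ)}.$$

*This gain is positive unless $\boldsymbol p$ is already a constant-credit path.*

*(ii) For every real $g$, every $g$-optimal path is a constant-credit path with credit $s-g$.*

Problem (2) thus reduces to a search over two numbers, whatever the term and the type distribution. The optimal share of the fee to credit is $1-g^*/s$.

The improvement in part (i) needs little data. Given $\sigma$ and the current distribution $\pi$ of buyout states, one chooses $A$ and $b$ so that the weights $\pi_k e^{(p_k-p_k^\circ)/\sigma}$ have the same total and mean as $\pi$. Because every type's utility is preserved, the improvement remains valid when renters use expected utility to decide whether to sign, which firm to use, or which path to select from a menu.

For a converse, return to the model of §2. Call a feasible path *undominated* if no feasible path has the same $U_{T-1}$, the same $\delta$ and a larger $R$.

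**Proposition 4 (Only Logistic Shocks).** *Let $\rho=\beta=1$, $T\ge5$ and $V_k=\nu_k+\xi_k$, where the $\xi_k$ have a common mean-zero distribution $F$ with support $\mathbb R$. Every constant-credit path is undominated for every vector of means if and only if $F$ is logistic.*

## 6. Multiple Inventory Slots

Suppose that $I$ slots share a demand that is Poisson with mean $\mu$, independently in each period. Unmet demand is lost, and renters are independent draws from the population. AÇFR analyze this system by treating the slots as independent. We bound the exact system instead.

Let $\lambda(\boldsymbol p)$ be the long-run number of agreements started per period. The profit rate before holding costs is $\lambda(\boldsymbol p)R(\boldsymbol p)$. Define Erlang's throughput function

$$\Lambda(x)=\mu\,\frac{\sum_{j=0}^{I-1}(\mu x)^j/j!}{\sum_{j=0}^{I}(\mu x)^j/j!}.$$

**Proposition 5 (Guarantee for the Exact System).** *With Poisson demand, every path satisfies $\Lambda(\delta+1)\le\lambda\le\Lambda(\delta)$. In the logit model, $\Lambda(\delta)R$ is maximized by a constant-credit path $\boldsymbol p^\circ$. If some path is profitable, then for every $I$,*

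$$\lambda(\boldsymbol p^\circ)R(\boldsymbol p^\circ)\ \ge\ \frac{\delta(\boldsymbol p^\circ)}{\delta(\boldsymbol p^\circ)+1}\ \max_{\boldsymbol p\text{ feasible}}\lambda(\boldsymbol p)R(\boldsymbol p).$$

For example, if agreements under $\boldsymbol p^\circ$ last 20 periods on average, it loses less than 5% against the best posted path.

## 7. Conclusion

Buyout pricing remains tractable when renters look ahead, but its prescriptions change. With patient renters, commitment and no returns, uniform and normal valuations call for credits that shrink over the active phase. In the logit model, a constant credit is optimal whatever the distribution of private types. A firm should therefore find out how far ahead its renters look before it publishes a path with steep late reductions.

We have not shown that the industry's particular two-slope schedule is optimal. We have also not classified curvature under involuntary returns or impatience, although Propositions 1 and 2 apply there. Prices that respond to the number of idle slots are another open direction.

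## References

Anderson SP, de Palma A (1992) Multiproduct firms: A nested logit approach. *Journal of Industrial Economics* 40(3):261–276.

Araman VF, Fayad B (2020) Intertemporal price discrimination with time-varying valuations. arXiv:2002.05970.

Armaghan M, Çakanyıldırım M, Frazelle AE, Glasky D, Rajamani D (2023) Buy now or keep renting? A modular estimation framework for renter decisions in the rent-to-own business. SSRN 4360629.

Armaghan M, Çakanyıldırım M, Frazelle AE, Rajamani D. Buyout price optimization in the rent-to-own business. Working paper, University of Texas at Dallas.

Besbes O, Lobel I (2015) Intertemporal price discrimination: Structure and computation of optimal policies. *Management Science* 61(1):92–110.

Chawla S, Devanur NR, Karlin AR, Sivan B (2014) How to sell an app: Pay-per-play or buy-it-now? arXiv:1411.1381.

Csiszár I (1975) I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3(1):146–158.

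Deb R (2014) Intertemporal price discrimination with stochastic values. Working paper, University of Toronto.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Science* 13(7):492–498.

Fosgerau M, Frejinger E, Karlström A (2013) A link based network route choice model with unrestricted choice set. *Transportation Research Part B* 56:70–80.

Garrett DF (2016) Intertemporal price discrimination: Dynamic arrivals and changing values. *American Economic Review* 106(11):3275–3299.

Guajardo JA, Rashidinejad E, Romero G, Zaman H. Managing payment flexibility in rent-to-own contracts for off-grid energy products. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.0989.

Kruse T, Strack P (2015) Optimal stopping with private information. *Journal of Economic Theory* 159:702–727.

Li H, Huh WT (2011) Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13(4):549–563.

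Rust J (1987) Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica* 55(5):999–1033.

Sevastyanov BA (1957) An ergodic theorem for Markov processes and its application to telephone systems with refusals. *Theory of Probability and Its Applications* 2(1):104–112.

Spear SE, Srivastava S (1987) On repeated moral hazard with discounting. *Review of Economic Studies* 54(4):599–617.

Stokey NL (1979) Intertemporal price discrimination. *Quarterly Journal of Economics* 93(3):355–371.

Woeginger GJ (2000) When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing* 12(1):57–74.

Zimmer WJ, Wang Y, Pathak PK (1998) Log-odds rate and monotone log-odds rate distributions. *Journal of Quality Technology* 30(4):376–385.

## Appendix: Proofs

**Proof of Proposition 1:** Since $-c\le R\le Ts$, we have $|g^*|\le H$. Fix $g\in[-H,H]$. Every feasible path has $|J_k|\le(T+1)H$, so $|p_k-m_k|\le K:=(T+3)H$. Set

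$$\eta=s\big/\lceil sT(1+TLK)/\varepsilon\rceil .$$

Start with the empty tail. For $k=2,\dots,T-1$, extend every stored tail by each price in $\{s,s+\eta,\dots,ks\}$ and compute $(U_k,J_k)$ from (1) and (3). Divide the $U_k$-axis into cells of width $\eta$, and in each cell store only a tail with the largest $J_k$. At the end, output the stored path with the largest $J_{T-1}$.

By (1), any two tails satisfy

$$|U_k-U_k'|\le\max\{|p_k-p_k'|,\ |U_{k-1}-U_{k-1}'|\}.\tag{9}$$

Thus $U_k$ ranges over an interval of length at most $Ts$, and the work is $O(T(Ts/\eta)^2)$.

Let stars mark a $g$-optimal path. We show by induction that some stored tail has

$$|U_k-U_k^*|\le k\eta,\qquad J_k\ge J_k^*-k\eta(1+TLK).$$

This is clear for $k=1$. Extend such a tail for $k-1$ by a grid price within $\eta$ of $p_k^*$. Then $|x_k-x_k^*|\le k\eta$, and (9) gives $|U_k-U_k^*|\le(k-1)\eta$. In (3), replace $p_k$, $J_{k-1}$ and $q_k$ in turn by their starred values. The three replacements raise the expression by at most $\eta$, $(k-1)\eta(1+TLK)$ and $Lk\eta K$. Passing to the stored tail in the same cell moves $U_k$ by at most $\eta$ and does not lower $J_k$. This completes the induction, so the output maximizes $R-g\delta$ to within $\varepsilon$.

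Run the procedure for $g=-H,-H+\varepsilon,\dots$ up to $H$, and keep the output with the best profit rate. Some grid value lies in $[g^*-\varepsilon,g^*]$. For that value, the maximum of $R-g(\delta+1/\alpha)$ is nonnegative, so the output has $R-g(\delta+1/\alpha)\ge-\varepsilon$. Its profit rate is at least $g-\varepsilon\ge g^*-2\varepsilon$. □

**Proof of Proposition 2:** Differentiating (1) and (3) in a state with $0<q_j<1$ gives

$$\frac{\partial U_j}{\partial p_j}=-\rho q_j,\qquad \frac{\partial U_j}{\partial U_{j-1}}=\rho\beta(1-q_j),$$

$$\frac{\partial J_j}{\partial p_j}=\rho q_j(1-M_j),\qquad \frac{\partial J_j}{\partial U_{j-1}}=-\rho\beta q_jM_j,\qquad \frac{\partial J_j}{\partial J_{j-1}}=\rho(1-q_j).$$

Vary $p_{k-1}$, using $u=U_{k-1}$ as the parameter. Then $dJ_{k-1}/du=M_{k-1}-1$. By the implicit function theorem we can adjust $p_k$ to keep $U_k$ fixed, with $dp_k/du=\beta(1-q_k)/q_k$. Along this curve,

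$$\frac{dJ_k}{du}=\rho\,[(1-q_k)(M_{k-1}-1+\beta)-\beta M_k].\tag{10}$$

Earlier thresholds do not change. Hence $R-g\delta$ changes by the probability of reaching $k$ times the change in $J_k$. Both directions are feasible, so (10) vanishes, which is (5). For $\rho=\beta=1$, (5) gives $M_kh_k(x_k)=M_{k-1}\kappa_k(x_k)$, and (4) becomes (6). □

**Proof of Lemma 1:** (i) By (1), $U_{k-1}\ge U_1=\nu-s$. Every feasible path therefore has $x_k\ge\nu$ and $F(x_k)>0$.

(ii) Since $0<a\le s$, induction in (3) gives $s-c\le J_k\le ks-c$ for every feasible tail. Consequently,

$$s+a\le m_k\le ks.\tag{11}$$

CLAIM 1. *No feasible tail has $U_k'\le U_k$ and $J_k'>J_k$, where unprimed quantities belong to the $g$-optimal path.*

*Proof of Claim 1:* We extend such a tail to state $j=k+1$ while keeping both inequalities. Repeating the step up to $T-1$ contradicts optimality.

Set $p_j'=\min\{js,\ x_j-U_k'\}$. Then $p_j\le p_j'\le js$ and $x_j'\le x_j$, and (1) gives $U_j'\le U_j$. Either $x_j'=x_j$, or else $p_j'=js\ge m_j'$ by (11) and $q_j'\ge q_j$. In both cases,

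$$J_j'+c=m_j'+q_j'(p_j'-m_j')\ \ge\ q_jp_j'+(1-q_j)m_j'\ >\ q_jp_j+(1-q_j)m_j=J_j+c.\qquad\diamond$$

Now let $q_k>0$ and $p_k<ks$. Raising $p_k$ lowers $U_k$ and changes $J_k$ at the rate $q_k(1-M_k)$. Claim 1 forces $M_k\ge1$. By (11), $p_k\ge s+a+h(x_k)$, so $k$ is active. Adding $U_{k-1}\ge\nu-s$ gives the bound on $x_k$.

(iii) Suppose that $q_k>0$ and $x_k<x_{k-1}$, so that $q_k>q_{k-1}$. Exchange the two thresholds by charging

$$p_{k-1}'=x_k-U_{k-2},\qquad p_k'=x_{k-1}-U_{k-2}-C(x_k).$$

The original prices are $p_{k-1}=x_{k-1}-U_{k-2}$ and $p_k=x_k-U_{k-2}-C(x_{k-1})$. Because $C\ge0$ and $x+C(x)$ is nondecreasing, both new prices lie in $[p_k,p_{k-1}]\subseteq[s,(k-1)s]$. They are therefore feasible. The utility $U_k=U_{k-2}+C(x_k)+C(x_{k-1})$ does not change.

Let $\Gamma_j=\mathbb E[V;\,V\ge x_j]$ and $Z_j=U_j+J_j$. Then $Z_j=\Gamma_j-cq_j+(1-q_j)(a+Z_{j-1})$. Applying this twice shows that the exchange raises $Z_k$ by

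$$a(q_k-q_{k-1})+(q_k\Gamma_{k-1}-q_{k-1}\Gamma_k).$$

The first term is positive. The second is zero if $q_{k-1}=0$, and otherwise it is nonnegative because $\mathbb E[V\mid V\ge x]$ is nondecreasing. Thus $J_k$ rises, contradicting Claim 1.

Finally, suppose that both states are active and $x_k=x_{k-1}$. Then (6) gives $d_k=a$, while (1) gives $x_k-x_{k-1}=d_k+C(x_{k-1})>0$. This is a contradiction. □

**Proof of Theorem 1:** We first check the named distributions. For the logistic distribution, $\kappa$ is constant. For the exponential distribution, $\kappa'=\bar F$ is positive and decreasing, so (8) holds. For the uniform distribution, $X$ is the set where $0<\bar F\le1/4$, and there $\kappa'=2\bar F-1<0$. Claim 3 below shows that the normal distribution has $\kappa'<0$ on $X$ and satisfies (8).

*Phases.* By Lemma 1, the states without buyouts come first, and every later state is active or at the cap. There are no states without buyouts when the support is unbounded above.

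In cases (i) and (ii), suppose that $q_k>0$ and $p_k=ks$, and that $k-1$ is active. Then $d_k>s\ge a$. The variation in (10) is feasible for decreasing $u$, so $M_k\le F(x_k)M_{k-1}$. By (4),

$$d_k\le a+M_{k-1}[\kappa(x_k)-\kappa(x_{k-1})]\le a,$$

because $x_k\ge x_{k-1}\in X$ and $\kappa$ is nonincreasing on $X$. This contradiction shows that the states at the cap come last.

*Level of the credit.* For consecutive active states, Lemma 1 gives $x_k>x_{k-1}$ and $M_{k-1}\ge1$. By (6), $d_k-a$ has the sign of $\kappa'$. In particular, (ii) is proved.

*Curvature.* Let $k,k-1,k-2$ be active, with thresholds $v>x>u$. Put $M=M_{k-1}$. By (5) and (6),

$$d_k-a=M[\kappa(v)-\kappa(x)],\qquad d_{k-1}-a=\frac{M}{F(x)}[\kappa(x)-\kappa(u)].\tag{12}$$

By (1) and $C'=-\bar F$,

$$d_k+C(x)=v-x,\qquad d_{k-1}+C(x)=\int_u^xF(t)\,dt.\tag{13}$$

The function $\ell(d)=(d-a)/(d+C(x))$ is strictly increasing for $d>-C(x)$. Divide (12) by (13) and apply Cauchy's mean value theorem. For some $u'\in(u,x)$ and $v'\in(x,v)$,

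$$\ell(d_k)=M\kappa'(v'),\qquad \ell(d_{k-1})=\frac{M\kappa'(u')}{F(x)F(u')}.$$

If $\kappa'$ does not vanish on $X$ and (8) holds, then $F(v')>F(x)$ gives $|\ell(d_{k-1})|>|\ell(d_k)|$. Hence $d_{k-1}<d_k$ when $\kappa'<0$, and $d_{k-1}>d_k$ when $\kappa'>0$.

The uniform distribution violates (8) and needs its own argument.

CLAIM 2. *If $F$ is uniform and $k,k-1,k-2$ are active, then $d_{k-1}<d_k$.*

*Proof of Claim 2:* Rescale money so that the support has length one. At a threshold with buyout probability $q$, we then have $h=q$, $\kappa=q(1-q)$ and $C=q^2/2$. Write the three buyout probabilities as $q-\Delta$, $q$ and $q+D$, where $0<\Delta<q$ and $D>0$. Lemma 1(ii) in state $k-2$ gives

$$2(q+D)+a\le\tfrac12.\tag{14}$$

In particular, $q+D<1/4$. Equations (12) and (13) become

$$a-d_k=M\Delta(1-2q+\Delta),\qquad a-d_{k-1}=\frac{MD(1-2q-D)}{1-q},$$

$$d_k+\tfrac12q^2=\Delta,\qquad d_{k-1}+\tfrac12q^2=D(1-q-\tfrac12D).$$

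Suppose that $d_{k-1}\ge d_k$. Using $\Delta<q$, we obtain

$$D(1-2q-D)\le(1-q)^2\Delta,\qquad \Delta\le D(1-q-\tfrac12D).\tag{15}$$

Since $1-2q-D>\frac34-q\ge\frac34(1-q)^2$, the first inequality gives $D<4q/3$. Combining the two inequalities gives $q-3q^2+q^3\le D(\frac12+q-\frac12q^2)$, and hence

$$q(1-3q)<D(\tfrac12+q).\tag{16}$$

Substituting $D<4q/3$ in (16) yields $q>1/13$. Substituting $D<\frac14-q$ yields $(8q-1)(2q-1)>0$, so $q<1/8$. The concave function $q(1-3q)-\frac1{10}(\frac12+q)$ is positive at $1/13$ and at $1/8$, and thus between them. So (16) forces $D>1/10$.

Now add the two equations for $d_{k-1}$ and use $M/(1-q)\ge1$. This gives

$$2(q+D)+a\ \ge\ 2(q+D)+D(2-3q-\tfrac32D)-\tfrac12q^2.$$

The right side increases in both variables on $\{q,D\ge0,\ q+D\le1/4\}$. At $(q,D)=(1/13,1/10)$ it exceeds $0.51$. This contradicts (14). ⋄

CLAIM 3. *If $F$ is normal, then $\kappa'<0$ on $X$ and (8) holds.*

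*Proof of Claim 3:* Both properties are invariant under changes of location and scale, so let $F$ be standard normal. Then $h(x)=\int_0^\infty e^{-xt-t^2/2}dt$, and

$$h'=xh-1,\qquad h''=(1+x^2)h-x,\qquad h'''=(x^3+3x)h-x^2-2.$$

Let $\psi=-\kappa'/F=1-xh-\bar F/F$. We use the following values, correct to the digits shown.

| $x$ | 0.75 | 1.2 | 1.5 | 1.7 | 2 |
|---|---|---|---|---|---|
| $F$ | 0.77337 | 0.88493 | 0.93319 | 0.95543 | 0.97725 |
| $h$ | 0.75257 | 0.59257 | 0.51582 | 0.47385 | 0.42137 |
| $\psi$ | 0.1425 | 0.1589 | 0.1547 | 0.1478 | 0.1340 |

Since $h$ decreases and $h(3/4)>3/4$, we have $X\subset[3/4,\infty)$. We work on this half-line.

Write $\psi'=(f/F^2)(1-Q)$ with $Q=h''F^2/f$. Then

$$(\ln Q)'=h'''/h''+x+2f/F\ \ge\ h'''/h''+x+2f.$$

As the Laplace transform of a positive function, $h''$ is log-convex. So $h'''/h''$ is at least its value at $3/4$, which exceeds $-1.30$. The function $x+2f(x)$ is increasing and exceeds $1.35$ at $3/4$. Thus $Q$ is strictly increasing, and $\psi'$ changes sign at most once, from positive to negative.

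We have $0<\psi'(1.2)<0.003$ and $\psi(1.5)<\psi(1.2)$, so $\psi$ peaks in $(1.2,1.5)$. Between $1.2$ and the peak, $\psi'$ is a product of nonnegative decreasing functions. Hence $\max\psi<0.159+0.3\times0.003<0.160$. Also $\psi(3/4)>0$ and $\psi(x)\to0$ as $x\to\infty$, so $\psi>0$ throughout. This proves $\kappa'<0$.

On $[0.75,1.5]$, $[1.5,1.7]$, $[1.7,2]$ and $[2,\infty)$, the product $F^2\psi$ is at most

$$0.871\times0.160,\qquad 0.913\times0.155,\qquad 0.956\times0.148,\qquad 0.135,$$

respectively. Each is below $0.142<\psi(3/4)$. For $u\le v$, unimodality now gives

$$\psi(u)\ge\min\{\psi(3/4),\psi(v)\}\ge F(v)^2\psi(v),$$

which is (8). ⋄

The two claims complete the proof. □

**Proof of Proposition 3:** In both cases each active price maximizes $J_k$ given the later prices. For $\beta=0$ this holds because later prices do not affect earlier thresholds. So $M_k=1$ in active states.

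Rescale the support to length one. For consecutive active states, (4) gives $d_k=a+q_k-q_{k-1}+q_{k-1}^2$. For $\beta\in\{0,1\}$, (1) gives $q_{k-1}-q_k=d_k+\beta q_{k-1}^2/2$. Therefore

$$2d_k=a+(1-\beta/2)\,q_{k-1}^2>0.$$

It follows that buyout probabilities strictly increase along the run, and hence so do the credits. □

**Proof of Theorem 2:** Put $w_k=e^{(\nu_k-p_k)/\sigma}$ for $k\ge2$, and let $w_1=0$. Fix a type and set $U_0=r_0$. The formula for the expected maximum under Gumbel shocks gives

$$e^{U_k/\sigma}=e^{\theta/\sigma}w_k+e^{r_k/\sigma}+e^{U_{k-1}/\sigma}.$$

Each action is chosen with probability equal to its term's share of this sum. Let $W=\sum_kw_k$ and $N=e^{\theta/\sigma}W+\sum_{j\ge0}e^{r_j/\sigma}$. The continuation probabilities telescope, so

$$U_{T-1}=\sigma\ln N,\qquad \mathrm P(\text{buy in }k)=\frac{e^{\theta/\sigma}w_k}{N},\qquad \mathrm P(\text{return in }k)=\frac{e^{r_k/\sigma}}{N}.\tag{17}$$

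The term is completed with probability $e^{r_0/\sigma}/N$, and $\pi_k=w_k/W$.

A buyout in state $k$ has duration $T-k$ and profit $(T-k)s+p_k-c$. Thus $W$ determines the type's utility and his return and completion probabilities. The pair $(W,\sum_kkw_k)$ determines his expected duration. Given that pair, the profit from him is a constant plus $(e^{\theta/\sigma}/N)\,\Phi(w)$, where

$$\Phi(w)=\sum_{k\ge2}w_kp_k=\sum_{k\ge2}w_k(\nu_k-\sigma\ln w_k).$$

(i) The price bounds confine $w$ to a compact box with positive coordinates. Maximize the strictly concave function $\Phi$ over this box, holding $W$ and $\sum_kkw_k$ at their values under $\boldsymbol p$. This program does not involve the type. Let $w^\circ$ be its unique solution and $\boldsymbol p^\circ$ the corresponding path.

The constraints are linear, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Since $\partial\Phi/\partial w_k=p_k-\sigma$, they say that for some $A$ and $b$ the difference $p_k^\circ-(A+bk)$ is zero when $s<p_k^\circ<ks$, nonnegative when $p_k^\circ=s$, and nonpositive when $p_k^\circ=ks$. This is exactly the constant-credit form. By sufficiency, $\boldsymbol p^\circ=\boldsymbol p$ if and only if $\boldsymbol p$ has that form.

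Because $p_k=p_k^\circ-\sigma\ln(w_k/w_k^\circ)$,

$$\Phi(w^\circ)-\Phi(w)=\sum_k(w_k^\circ-w_k)\,p_k^\circ+\sigma\sum_kw_k\ln\frac{w_k}{w_k^\circ}.$$

The first sum equals $\nabla\Phi(w^\circ)\cdot(w^\circ-w)$, which is nonnegative by optimality. Multiplying by $e^{\theta/\sigma}/N=\mathrm P(\text{buyout})/W$ gives the stated gain. Relative entropy is positive unless $w=w^\circ$.

(ii) Among paths with a given $W$, averaging over types shows that $R-g\delta$ is a constant plus a positive multiple of $\Phi(w)-a\sum_kkw_k$. A $g$-optimal path maximizes this expression over the box subject to its own value of $W$. The same optimality conditions now hold with $b=a=s-g$. □

**Proof of Proposition 4:** Suppose that $F$ is logistic with scale $\sigma$. Then (1) reads $e^{U_k/\sigma}=w_k+e^{U_{k-1}/\sigma}$, and $q_k=w_ke^{-U_k/\sigma}$. These are the equations of the logit model with the single type $\theta=0$, $r_0=\nu_1-s$ and $r_k=-\infty$ for $k\ge1$. By (17), paths with the same utility and duration have the same $W$ and $\sum_kkw_k$. The preceding proof shows that a constant-credit path maximizes $R$ among them.

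Conversely, take the constant-credit path with $p_k=3s/2$ for all $k\ge2$. All its states $k\ge2$ are active. Let $\kappa=F\bar F/f$ and $z_k=x_k-\nu_k$. Since $U_{k-1}$ depends only on $\nu_1,\dots,\nu_{k-1}$, the means can be chosen one at a time to give the $z_k$ any values. Fix arbitrary reals $z$ and $z'$, and arrange that $z_4=z_3=z$ and $z_2=z'$.

By (1), the thresholds form a smooth coordinate system for paths. In these coordinates,

$$U_{T-1}=U_1+\sum_{k\ge2}C_k(x_k),\qquad \delta=\sum_{j=1}^{T-1}y_j,\qquad y_j=\prod_{i=j+1}^{T-1}F_i(x_i).$$

The derivatives of $U_{T-1}$ in $x_4$ and $x_3$ are equal and nonzero. Those of $\delta$ differ by $y_3f(z)/F(z)>0$. The two gradients are therefore linearly independent.

If the path is undominated, Lagrange's theorem makes it a stationary point of $R-g\delta-\omega U_{T-1}$ for some real $g$ and $\omega$. The variation in (10) leaves $U_{T-1}$ fixed, so (10) vanishes and (6) holds with this $g$. All credits are zero, and thus

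$$0=a+M_3[\kappa(z)-\kappa(z)],\qquad 0=a+M_2[\kappa(z)-\kappa(z')].$$

The first equation gives $a=0$. Then $m_2=s<p_2$, so $M_2>0$, and the second gives $\kappa(z)=\kappa(z')$. Hence $\kappa$ is constant, $\ln(F/\bar F)$ is affine, and $F$ is logistic. □

**Proof of Proposition 5:** Generate demand by a Poisson process of rate $\mu$, assigning the arrivals in $(t-1,t]$ to period $t$. We use the standard coupling by order of admission: the $n$th admitted renter receives the $n$th of a sequence of independent durations $\tau_n$ with mean $\delta$.

A slot taken in period $t$ can serve again in period $t+\tau_n+1$. Our system is therefore the continuous-time loss system in which a renter admitted at time $e$ releases his slot at $\lceil e\rceil+\tau_n$. Compare it with the systems whose release times are $e+\tau_n$ and $e+\tau_n+1$, all starting empty.

The $n$th admission is the first arrival after the $(n-1)$th admission at which fewer than $I$ of the earlier release times lie in the future. Its time is nondecreasing in the previous admission time and in those release times. By induction, each admission time in our system lies between the corresponding times in the other two.

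Those two are $M/G/I/I$ systems with mean holding times $\delta$ and $\delta+1$. Such a system with mean holding time $x$ has throughput $\Lambda(x)$, whatever the holding time distribution (Sevastyanov 1957). This proves the bounds on $\lambda$.

In the logit model, $\Lambda(\delta)R$ is continuous on the compact set of feasible paths. By Theorem 2(i), any maximizer $\boldsymbol p^\circ$ is a constant-credit path. Write $\delta^\circ$ and $R^\circ$ for its duration and profit. If some path is profitable, then $R^\circ>0$ and $\max\lambda R\le\Lambda(\delta^\circ)R^\circ$.

Finally, $x\Lambda(x)$ is the mean of a Poisson$(\mu x)$ variable conditioned to be at most $I$, so it increases in $x$. Therefore

$$\lambda(\boldsymbol p^\circ)R^\circ\ \ge\ \Lambda(\delta^\circ+1)R^\circ\ \ge\ \frac{\delta^\circ}{\delta^\circ+1}\,\Lambda(\delta^\circ)R^\circ\ \ge\ \frac{\delta^\circ}{\delta^\circ+1}\,\max\lambda R.\qquad\square$$
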